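# Accelerated Linear Convergence of PC-Method for Monotone Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a solvable monotone affine variational inequality with error bound constant $\tau$, the known cost of halving the error is of order $\tau^2$ projections for the classical projection and contraction (PC) methods, and of order $\tau$ for restarted methods. The constant $\tau$ can be unbounded even when the matrix and the feasible set are fixed. Let $\chi\ge1$ bound the pseudoinverses of the compressions of the normalized matrix to the faces of the feasible set. Given $\chi$ and a bound $\bar\tau\ge\max\{\tau,\chi,2\}$, we construct a PC method whose cost in exact arithmetic is, up to logarithmic factors, $\sqrt{\chi\bar\tau}$ on every polyhedron and $\chi^{3/2}$ for the linear complementarity problem. Neither bound involves the dimension.

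Key words: Affine variational inequality, Projection and contraction method, Linear convergence, Acceleration.

## 1. Introduction

Let $F(x)=Mx+q$, where $M\in\mathbb R^{n\times n}$, and let $X=\{x\mid Ax\ge b\}$. The affine variational inequality (AVI) asks for $x^*\in X$ with

$$(x-x^*)^TF(x^*)\ge0,\quad\forall x\in X. \tag{1.1}$$

The case $X=\mathbb R^n_+$ is the linear complementarity problem (LCP). Write $X^*$ for the solution set and $e(x)=x-P_X[x-F(x)]$ for the residual. For monotone problems, PC methods such as that of He [2] generate sequences with

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\rho\|e(x^k)\|^2,\quad\forall x^*\in X^*, \tag{1.2}$$

where $\rho>0$. Xiu [1, Theorems 3.2 and 3.4] proved that every such sequence converges linearly; see also Tseng [4].

To describe the rate, put $R_0=\operatorname{dist}(x^0,X^*)$ and let $\tau$ be the least constant such that

$$\operatorname{dist}(x,X^*)\le\tau\|e(x)\|\quad\text{whenever }\operatorname{dist}(x,X^*)\le R_0. \tag{1.3}$$

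This constant is finite by the error bound of Luo and Tseng [3]. For fixed $\rho$, the argument of [1] gives $O(\tau^2\log(1/\epsilon))$ iterations for relative accuracy $\epsilon$.

Halpern-type methods have since been shown to reach $\|e(x)\|\le\epsilon R_0$ in about $1/\epsilon$ steps [5]. Restarting them replaces $\tau^2$ by $\tau$; see [6, 7, 8] for restarted methods in linear, quadratic and conic programming. To our knowledge, these are the best dimension-free bounds for the general monotone (AVI).

However, $\tau$ depends on $q$, $b$ and $x^0$. For $X=\mathbb R_+$, $M=0$, $x^0=1$ and $0<q<1$, it equals $1/q$. The two-phase bounds of Díaz, Izquierdo Lehmann, Lu and Yang [9] are also polynomial in data-dependent quantities. For linear programming, Cole, Hertrich, Tao and Végh [10] obtained logarithmic dependence on the data vectors. Their bound is polynomial in the dimensions and cubic in a circuit imbalance measure, and it does not cover (1.1).

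We use the following condition number. For a nonempty face $\Phi$ of $X$, let $L$ be the subspace parallel to $\Phi$, and let $M_\Phi=P_LM|_L$. Choose

$$\chi\ge\max\{1,\ \max_\Phi\|M_\Phi^+\|\}, \tag{1.4}$$

where $^+$ denotes the pseudoinverse. For (LCP), the $M_\Phi$ are the principal submatrices of $M$. The right side of (1.4) is independent of $q$ and $x^0$.

Let $\bar\tau\ge\max\{\tau,\chi,2\}$ be given and let $0<\epsilon\le1/2$. Under the assumptions at the end of this section, we prove the following.

(a) On every polyhedron, a PC method satisfying (1.2) reaches $\operatorname{dist}(x^k,X^*)\le\epsilon R_0$ in
$$O\big(\sqrt{\chi\bar\tau}\,\log(2\chi)\,\log\bar\tau\,\log(1/\epsilon)\big)\ \text{steps}.$$

(b) For (LCP), a PC method satisfying (1.2) does so in
$$O\big((\chi\log\bar\tau)^{3/2}\log^2(2\chi\log\bar\tau)\,\log(\bar\tau/\epsilon)\big)\ \text{steps}.$$
This also applies to the Karush–Kuhn–Tucker (KKT) form of any monotone (AVI), with $\chi$ computed from the KKT matrix.

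(c) With no information on $\tau$, the residual $\epsilon R_0$ is reached in $O(\chi+\sqrt{\chi/\epsilon})$ steps on every polyhedron, and in $O(\chi^{3/2})$ steps for (LCP), up to powers of $\log(\chi/\epsilon)$.

There are two new ingredients. First, the inverse of the regularized operator has bounded curl, so the accelerated proximal scheme of Güler [13] and Monteiro and Svaiter [14] works although there is no objective function. (For linear dynamics with nearly real spectrum, acceleration was studied in [15].) Second, a continuation that cuts off the corner of the complementarity graph reduces an arbitrarily long proximal step to steps of length about $\chi^2$.

Section 2 obtains descent directions from approximate proximal points. Sections 3 and 4 compute these points for (AVI) and (LCP), respectively. Section 5 proves (a)–(c), and Section 6 discusses $\chi$ and the limits of the results.

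Norms are Euclidean, logarithms have base 2, $N_X$ is the normal cone, and the constants in $O(\cdot)$ are absolute. A *step* consists of $O(1)$ products with $M$, at most one projection onto $X$, and $O(n)$ further operations, all exact. We assume throughout that $(H_1)$ $X^*\ne\emptyset$; $(H_2)$ $M$ is positive semidefinite, possibly nonsymmetric, and $F$ is scaled so that $\|M\|\le1$; and $(H_3)$ a number $\chi$ satisfying (1.4) is known.

## 2. A Class of Descent Directions for (AVI)

The merit function and the update in this section are due to Solodov and Svaiter [11, 12]. We prove the estimates that we need.

Fix $a\in\mathbb R^n$ and $\beta\ge2$, and put $\mu=1/\beta$. For a pair $z=(x,w)\in\mathbb R^{2n}$, let

$$v(z)=F(x)-w,\qquad\gamma(x,w)=\sup_{y\in X}w^T(x-y).$$

Call $z$ *feasible* if $x\in X$ and $\gamma(x,w)<\infty$. Then $\gamma(x,w)\ge0$, with equality exactly when $-w\in N_X(x)$. For feasible $z$, define

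$$\Gamma(z)=\gamma(x,w)+\frac1{2\mu}\|v(z)+\mu(x-a)\|^2. \tag{2.1}$$

Let $p$ be the unique solution of $0\in F(p)+\mu(p-a)+N_X(p)$, and put $\delta=\|a-p\|$. The pair $z^*=(p,F(p)+\mu(p-a))$ has $\Gamma(z^*)=0$.

**Lemma 2.1.** *For feasible $z=(x,w)$ and $\bar z=(\bar x,\bar w)$,*

$$\Gamma(z)+\Gamma(\bar z)\ge\gamma(x,\bar w)+\gamma(\bar x,w)+\frac{\|v(\bar z)+\mu(x-a)\|^2+\|v(z)+\mu(\bar x-a)\|^2}{2\mu}, \tag{2.2}$$

$$\|x-p\|^2+\|a-\beta v(z)-p\|^2\le2\beta\Gamma(z). \tag{2.3}$$

*Proof.* The left side of (2.2) minus the right side is
$$(w-\bar w)^T(x-\bar x)+(v(z)-v(\bar z))^T(x-\bar x)=(x-\bar x)^TM(x-\bar x)\ge0.$$
Taking $\bar z=z^*$ gives (2.3). □

**Definition 2.2.** *A feasible pair $z=(x,w)$ is acceptable at $a$ if $2\beta^3\Gamma(z)\le\|x-a\|^2$.*

A sufficient condition for acceptability is

$$8\beta^3\Gamma(z)\le\delta^2, \tag{2.4}$$

since (2.3) then gives $\|x-a\|\ge\delta/2$.

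**Theorem 2.3.** *If $z$ is acceptable at $a$ and $a^+=a-\beta v(z)$, then for all $x^*\in X^*$,*

$$\|a^+-x^*\|^2\le\|a-x^*\|^2-\tfrac1{48}\|e(a)\|^2,\qquad\|e(a^+)\|\le\frac7\beta\operatorname{dist}(a,X^*). \tag{2.5}$$

*Proof.* For any feasible pair, monotonicity gives $F(x)^T(x-x^*)\ge0$, so $v(z)^T(x-x^*)\ge-\gamma(x,w)$. Therefore

$$\begin{aligned}\|a^+-x^*\|^2-\|a-x^*\|^2&=\|a^+-x\|^2-\|a-x\|^2-2\beta v(z)^T(x-x^*)\\&\le2\beta\Gamma(z)-\|a-x\|^2.\end{aligned} \tag{2.6}$$

The choice $z=z^*$ shows that $\delta\le\operatorname{dist}(a,X^*)$. Since $P_X$ is nonexpansive, $e$ is 3-Lipschitz and $\|e(p)\|\le\delta/\beta$. Hence $\|e(a)\|\le4\delta$.

For an acceptable pair, (2.3) bounds both $\|x-p\|$ and $\|a^+-p\|$ by $\|x-a\|/\beta$. Thus $\frac23\delta\le\|x-a\|\le2\delta$. The right side of (2.6) is then at most $-\frac34\|x-a\|^2\le-\frac1{48}\|e(a)\|^2$. Finally, $\|e(a^+)\|\le\|e(p)\|+3\|a^+-p\|\le7\delta/\beta$. □

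## 3. Acceleration on an Arbitrary Polyhedron

We consider operators

$$T(x)=Mx+q'+\sigma x+\partial h(x),\qquad0<\sigma\le1/\chi, \tag{3.1}$$

with arbitrary $q'$. Here $h$ is the indicator function of $X$. When $X=\mathbb R^n_+$, we also allow, for $s=(s^x,s^w)\in\mathbb R^{2n}_+$, the function

$$h_s(x)=\sum_i\int_0^{x_i}\min\{r,s_i^w\}\,dr\quad\text{if }x\ge-s^x,\qquad h_s(x)=+\infty\quad\text{otherwise}. \tag{3.2}$$

The proximal map of $h_s/6$ is $y\mapsto\max\{-s^x,\frac67y,y-\frac16s^w\}$, taken coordinatewise. In both cases $x(g)=T^{-1}(g)$ is single-valued, monotone and Lipschitz on $\mathbb R^n$. Put $x^\circ=x(0)$.

**Lemma 3.1.** *At every point, $x(\cdot)$ agrees with one of finitely many affine maps whose linear parts $H$ satisfy $\|H-H^T\|\le2\chi$.*

*Proof.* First let $h$ be the indicator function. If $x(g)$ is in the relative interior of a face $\Phi$, it solves $P_L(Mx+q'+\sigma x-g)=0$ on the affine hull of $\Phi$. This gives $H=(M_\Phi+\sigma I)^{-1}P_L$.

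Since $M_\Phi$ is positive semidefinite, $K=\ker M_\Phi$ equals $\ker M_\Phi^T$, so $L\cap K^\perp$ is invariant under $M_\Phi$. On that subspace, $\|(M_\Phi+\sigma I)u\|\ge\|M_\Phi u\|\ge\|u\|/\chi$. Hence $\|H-\sigma^{-1}P_K\|\le\chi$, and $P_K$ is symmetric.

Now let $h=h_s$ and $S=\{i\mid x_i(g)>-s^x_i\}$. Then $H$ is $(M_{SS}+\Theta+\sigma I)^{-1}$ padded with zeros, where $\Theta$ is diagonal with entries 0 or 1. If $C$ is positive definite and $Y=C^{-1}$, then $Y_{ii}>0$ and

$$(C+e_ie_i^T)^{-1}=Y-\frac{Ye_ie_i^TY}{1+Y_{ii}},$$

where $e_i$ is a unit coordinate vector. This is a convex combination of $Y$ and $Y-Ye_ie_i^TY/Y_{ii}$. The latter is the padded inverse of $C$ with row and column $i$ deleted. By induction, $H$ is a convex combination of padded matrices $(M_{S'S'}+\sigma I)^{-1}$, to which the first case applies. □

The last argument is an analogue of the convex combination formula for weighted least squares [17]. We now define a substitute for the objective gap:

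$$f(g)=\int_0^1g^T\big(x(g)-x(rg)\big)\,dr.$$

By monotonicity, $0\le f(g)\le g^T(x(g)-x^\circ)$.

**Lemma 3.2.** *For all $g,g'\in\mathbb R^n$,*

$$f(g)\ge f(g')+g'^T(x(g)-x(g'))-\chi\|g\|\|g'\|, \tag{3.3}$$

$$f(g)+\frac\chi4\|g\|^2\ge\frac\sigma8\|x(g)-x^\circ\|^2. \tag{3.4}$$

*Proof.* Let $W(g',g)$ be the line integral of $x(\cdot)$ along the segment from $g'$ to $g$. Then $f(g)=g^Tx(g)-W(0,g)$.

Apply Green's formula on the triangle $\{rg+r'g'\mid r,r'\ge0,\ r+r'\le1\}$, in the coordinates $(r,r')$. Almost everywhere the integrand is $\pm g^T(H-H^T)g'$, with $H$ as in Lemma 3.1, and the area is $1/2$. Thus

$$W(0,g)-W(0,g')\le W(g',g)+\chi\|g\|\|g'\|.$$

Monotonicity gives $W(g',g)\le x(g)^T(g-g')$, and (3.3) follows.

By maximal monotonicity, there is $g'$ with $x(g')+\chi g'=(x(g)+x^\circ)/2$. Then $x(g)-x(g')=x(g')-x^\circ+2\chi g'$. Using (3.3), $f(g')\ge0$, strong monotonicity and $\sigma\chi\le1$, we get

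$$f(g)+\frac\chi4\|g\|^2\ge\sigma\|x(g')-x^\circ\|^2+\chi\|g'\|^2\ge\frac\sigma2\|x(g')-x^\circ+\chi g'\|^2.$$

This is (3.4). □

**Lemma 3.3.** *Given $\tilde y$, one can find $y$ and $g\in T(y)$ with $g^T(\tilde y-y)\ge2\chi\|g\|^2$ in $O(\chi\log(2\chi))$ steps.*

*Proof.* The map $B(x)=Mx+q'+\sigma x+(x-\tilde y)/(4\chi)$ is 3-Lipschitz and strongly monotone with modulus $1/(4\chi)$. Let $y^\circ$ be the zero of $B+\partial h$. Starting from $x=\tilde y$, apply Tseng's iteration [16]:

$$y=\operatorname{prox}_{h/6}(x-B(x)/6),\qquad r=6(x-y)-B(x)+B(y),\qquad x^+=x-r/6.$$

Since $r\in(B+\partial h)(y)$ and $\|x^+-y\|\le\frac12\|x-y\|$,

$$\|x^+-y^\circ\|^2\le\|x-y^\circ\|^2-\tfrac34\|x-y\|^2-\tfrac1{12\chi}\|y-y^\circ\|^2\le\big(1-\tfrac1{24\chi}\big)\|x-y^\circ\|^2.$$

In particular $\|x-y\|\le2\|x-y^\circ\|$. So $\|y-y^\circ\|\le3\|x-y^\circ\|$ and $\|r\|\le18\|x-y^\circ\|$.

Stop when $4\chi\|r\|\le\|y-\tilde y\|$. This holds once $75\chi\|x-y^\circ\|\le\|\tilde y-y^\circ\|$, hence within the stated number of steps. Put $g=r-(y-\tilde y)/(4\chi)\in T(y)$. Squaring the stopping test gives the claim. □

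A *round* starts from $y_0=\zeta_0$ and performs, for $k=1,\dots,\lceil\sqrt{32/(\sigma\chi)}\,\rceil$,

$$\tilde y_k=\frac{(k-1)y_{k-1}+2\zeta_{k-1}}{k+1},\qquad(y_k,g_k)\text{ from Lemma 3.3 at }\tilde y_k,\qquad\zeta_k=\zeta_{k-1}-\chi kg_k.$$

The next round starts from the last $y_k$.

**Theorem 3.4.** *A round takes $O(\sqrt{\chi/\sigma}\log(2\chi))$ steps. After $i\ge1$ rounds started from $c$, the last pair $g\in T(y)$ satisfies*
$$\max\{\|y-x^\circ\|,\|g\|\}\le2^{-i}\|c-x^\circ\|.$$

*Proof.* The cost follows from Lemma 3.3. Put $\alpha_k=\chi k(k+1)/2$ and

$$V_k=\alpha_k\Big(f(g_k)+\frac\chi2\|g_k\|^2\Big)+\frac12\|\zeta_k-x^\circ\|^2,$$

with $V_0=\frac12\|\zeta_0-x^\circ\|^2$. We have

$$f(g_k)-f(g_{k-1})\le g_k^T(y_k-y_{k-1})+\frac\chi2(\|g_k\|^2+\|g_{k-1}\|^2)\quad(k\ge2),$$
$$f(g_k)\le g_k^T(y_k-x^\circ).$$

Adding these with weights $\alpha_{k-1}$ and $\chi k$ gives

$$V_k-V_{k-1}\le\alpha_kg_k^T(y_k-\tilde y_k)+\Big(\chi\alpha_k+\frac{\chi^2k^2}2\Big)\|g_k\|^2\le0.$$

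At the end of the round, $\alpha_k\ge16/\sigma$. Hence (3.4) gives
$$2\|y_k-x^\circ\|^2+4\|g_k\|^2\le\tfrac12\|\zeta_0-x^\circ\|^2.$$
Induction on the rounds completes the proof. □

## 4. A Continuation Method for (LCP)

In this section $X=\mathbb R^n_+$. Write $\phi(z)=x^Tw$ and $[z,\bar z]=x^T\bar w+\bar x^Tw$. A pair is feasible exactly when $z\ge0$, and then $\gamma(x,w)=\phi(z)$. For arbitrary pairs, monotonicity reads

$$[z,\bar z]\le\phi(z)+\phi(\bar z)+(x-\bar x)^T(v(z)-v(\bar z)). \tag{4.1}$$

Write $d\sqsubseteq D$ if every coordinate of $d$ lies between 0 and the corresponding coordinate of $D$. Exchanging such a part of a difference between two points is a classical device in proximity theory [18, 10]. The following version needs only principal submatrices.

**Lemma 4.1.** *Let $D=(D_x,D_w)\in\mathbb R^{2n}$ and $m=(\sum_i|D_{x,i}D_{w,i}|)^{1/2}$. There is $d\sqsubseteq D$ with $d_w=Md_x$, $(M+M^T)d_x=0$ and*
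$$\|D-d\|\le3\chi\big(\|MD_x-D_w\|+2m\big).$$

*Proof.* Let $C=[M,-I]$. Obtain $\tilde D$ from $D$ by setting to zero, in each pair $(D_{x,i},D_{w,i})$, an entry of smaller absolute value. Then $\|D-\tilde D\|\le m$ and $\|C\tilde D\|\le\|CD\|+\sqrt2m$.

Choose $E\sqsubseteq\tilde D$ of least norm subject to $CE=C\tilde D$. Consider the polyhedron of solutions of $CE'=CE$ that are sign-compatible with $E$ and supported in its support. It is bounded, since subtracting a small recession direction would shorten $E$. So $E$ is a convex combination of vertices. Each vertex $E'$ uses independent columns of $C$, at most one from each pair.

Such a set of columns extends to a basis with exactly one column from each pair. Indeed, suppose that both columns of an unused pair $i$ lie in its span. Then some $(x,w)$ with $w=Mx$ has $x_i=1$, $w_i=-1$ and $x_jw_j=0$ for $j\ne i$, contrary to $(H_2)$.

The basis corresponds to a nonsingular principal submatrix of $M$, possibly empty. Thus $\|E'_x\|\le\chi\|C\tilde D\|$ and $\|E'_w\|\le(\chi+1)\|C\tilde D\|$. Consequently $\|E\|\le3\chi\|C\tilde D\|$.

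Now $d=\tilde D-E$ satisfies the distance bound, $Cd=0$ and $d_x^TMd_x=d_x^Td_w=0$. The last equality implies $(M+M^T)d_x=0$. □

Let $\beta$ be a power of two, and let $\Lambda$ be the least power of two with

$$\Lambda\ge2^{35}\chi^2\log\beta. \tag{4.2}$$

For the rest of this section assume $\beta\ge\Lambda$.

A *stage* has as data a reference pair $\bar z\ge0$, a centre $c\in\mathbb R^n$ and a number $t\in[1,2^{12}\beta/\Lambda]$. Put $s=(t-1)\bar z$, $\nu=1/(\Lambda t)$ and

$$T(x)=F(x)+(t-1)v(\bar z)+t\mu(x-a)+t\nu(x-c)+\partial h_s(x). \tag{4.3}$$

This has the form (3.1), with $\sigma=t(\mu+\nu)\in[1/\Lambda,2^{13}/\Lambda]$. The stage runs $2\log\Lambda$ rounds from $c$, obtaining $x$ and $g\in T(x)$.

For any $g\in T(x)$, let $-w\in\partial h_s(x)$ be the corresponding subgradient, and put

$$z=(x,w),\qquad\hat z=(\hat x,\hat w)=\frac{z+(t-1)\bar z}t,\qquad c'=c+\Lambda g.$$

Since $v$ is affine,

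$$v(\hat z)=-\mu(x-a)-\nu(x-c'). \tag{4.4}$$

Also put $\xi=\min\{x,s^w\}$ and $z'=(x',w')=(x-\xi,w+\xi)$. By (3.2), we have $-s^x\le\xi\le s^w$ and $z'\ge0$. If $x'_i>0$, then $\xi_i=s_i^w$ and $w'_i=\hat w_i=0$. If $w'_i>0$, then $\xi_i=-s_i^x$ and $x'_i=\hat x_i=0$. Hence

$$0\le z'\le z+s=t\hat z,\qquad\phi(z')=[z',\hat z]=0,\qquad\phi(z)\le-\|\xi\|^2. \tag{4.5}$$

The next lemma moves a pair of small merit close to the output of a stage. That pair occurs only in the analysis.

**Lemma 4.2.** *Let $g\in T(x)$ and $G>0$. Suppose that a pair $u\ge0$, with first component $y$, satisfies*

$$\Gamma(u)\le G,\qquad\nu\|y-c'\|^2\le G, \tag{4.6a}$$

$$[u,\bar z]+\frac{\|v(\bar z)+\mu(y-a)\|^2}{2(\mu+\nu)}\le2G. \tag{4.6b}$$

*Then there is $u^+\ge0$, with first component $y^+$, such that $\|x-y^+\|\le30\chi\sqrt{tG}$ and*

$$\Gamma(u^+)+\frac\nu2\|x-c'\|^2\le\Gamma(u)+\nu\|y-c'\|^2+\frac{2^{23}\chi^2G}\Lambda. \tag{4.7}$$

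*Proof.* Put $V=v(z)-v(u)$. By (4.4), $V=-\sigma(x-y)-r$, where

$$r=t\nu(y-c')+(t-1)\big(v(\bar z)+\mu(y-a)\big)+\big(v(u)+\mu(y-a)\big).$$

The hypotheses give $\|r\|\le3t\sqrt{(\mu+\nu)G}=3\sqrt{\sigma tG}$. Since $\sigma\le1$,

$$(x-y)^TV=-\frac{(V+r)^TV}\sigma\le\frac{\|r\|^2-\|V\|^2}{2\sigma}\le\frac92tG-\frac12\|V\|^2.$$

Apply Lemma 4.1 to $D=z'-u$. By (4.5) and (4.1),

$$\begin{aligned}m^2&\le[u,z']+\phi(u)\le[u,z]+(t-1)[u,\bar z]+\phi(u)\\&\le2tG-\|\xi\|^2+(x-y)^TV.\end{aligned}$$

Thus $m^2+\|\xi\|^2+\frac12\|V\|^2\le7tG$. Moreover, $MD_x-D_w=V-(M+I)\xi$. The Cauchy–Schwarz inequality yields

$$\|D-d\|\le3\chi(\|V\|+2\|\xi\|+2m)\le3\chi\sqrt{70tG}.$$

Put $u^+=u+d$ and $E=x-y^+$. Then $\|E\|\le\|\xi\|+\|D-d\|\le30\chi\sqrt{tG}$.

Since $d\sqsubseteq z'-u$, both $u^+$ and $z'-d$ are nonnegative. Hence $[\hat z,d]\le[\hat z,z']=0$. Using $d_w=Md_x=-M^Td_x$ and (4.4), this becomes

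$$\big(q+\mu(x-a)+\nu(x-c')\big)^Td_x\le0. \tag{4.8}$$

Next, expand

$$\Gamma(u)=y^TF(y)+\frac\mu2\|y-a\|^2-a^Tv(u)+\frac1{2\mu}\|v(u)\|^2.$$

Adding $d$ changes neither $v(u)$ nor $y^TMy$. So (4.8) gives

$$\begin{aligned}\Gamma(u^+)-\Gamma(u)&=\big(q+\mu(x-a-E-\tfrac12d_x)\big)^Td_x\\&\le-\nu(x-c')^Td_x+\frac\mu2\|E\|^2\\&\le\frac\nu2\|E+y-c'\|^2-\frac\nu2\|x-c'\|^2+\frac\mu2\|E\|^2.\end{aligned}$$

Finally, $(\mu+\nu)\|E\|^2\le900\chi^2\sigma G\le2^{23}\chi^2G/\Lambda$, which proves (4.7). □

We now define a *sweep* from a pair $z^{\rm in}=(x^{\rm in},w^{\rm in})\ge0$. Let $2^J=2^{12}\beta/\Lambda$ and $J'=2J-12$. For $j=0,\dots,J'$, perform the stage with

$$t_j=2^{|J-j|},\qquad c_j=x_{j-1},\qquad\bar z_j=\begin{cases}z^{\rm in},&j\le J,\\\hat z_{j-1},&j>J,\end{cases}$$

where $x_{-1}=x^{\rm in}$. The output is $\hat z_{J'}\ge0$. There are at most $2\log\beta$ stages, and $\nu_0=2^{-12}\mu$, $\nu_{J'}=\mu$.

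**Theorem 4.3.** *If $G=\Gamma(z^{\rm in})>0$, then $\Gamma(\hat z_{J'})\le G/2$. A sweep takes $O(\sqrt{\chi\Lambda}\,\log(2\chi)\log\Lambda\log\beta)$ steps.*

*Proof.* The cost follows from Theorem 3.4. Starting with $u_{-1}=z^*$, we construct by induction pairs $u_j\ge0$, with first components $y_j$, such that

$$\|c'_j-c_j\|\le\sqrt{t_jG},\qquad\|x_j-y_j\|\le30\chi\sqrt{t_jG}, \tag{4.9}$$

$$\Gamma(u_j)+\frac12\sum_{i=0}^j\nu_i\|x_i-c_i'\|^2\le2^{-10}G+(j+1)\frac{2^{24}\chi^2G}\Lambda\le2^{-9}G. \tag{4.10}$$

*1) The induction step, given (4.6b).* Let $\|c'-c_j\|\le\sqrt{t_jG}$. For $j=0$, (2.3) gives $\|p-c_0\|^2\le2\beta G$, so
$$\nu_0\|y_{-1}-c'\|^2\le2^{-10}G+2G/\Lambda.$$
For $j\ge1$, (4.9) at index $j-1$ and $t_{j-1}\le2t_j$ give
$$\nu_j\|y_{j-1}-c'\|^2\le2^{11}\chi^2G/\Lambda.$$
Thus $u_{j-1}$ satisfies (4.6a) for every such $c'$.

Apply Lemma 4.2 first to the exact zero $x^\circ$ of (4.3), for which $c'=c_j$. By (4.7), $\|x^\circ-c_j\|^2\le6\Lambda t_jG$. Theorem 3.4 then gives
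$$\|c_j'-c_j\|\le\Lambda^{-1}\sqrt{6\Lambda t_jG}\le\sqrt{t_jG}.$$
So the lemma also applies to the computed point, and it yields $u_j$ satisfying (4.9) and (4.10).

*2) Condition (4.6b) for $j\le J$.* This follows from (2.2) and $\Gamma(u_{j-1})+\Gamma(z^{\rm in})\le2G$.

*3) Condition (4.6b) for the later stages.* Suppose that (4.9) and (4.10) hold up to an index $j\ge J$. Put $\eta=G/64$ and
$$\delta_i=\sqrt{\nu_i}\max\{\|x_i-c'_i\|,\|x_i-x_{i-1}\|\}.$$
Then $\delta_i^2\le2\nu_i\|x_i-c_i'\|^2+2G/\Lambda$, and hence

$$\sum_{i\le j}\delta_i^2\le\eta,\qquad\Gamma(u_j)\le\eta,\qquad\nu_j\|x_j-y_j\|^2\le\eta.$$

Since $t_J=1$, we have $\hat z_J=z_J$, and $\phi(\hat z_J)=0$ by (4.5). For $J<i\le j$ we have $\nu_i=\nu_{i-1}/2$, and $\nu_i\ge\mu$ for $J\le i\le j$.

Put $\theta_J=0$ and $\theta_i=\sqrt{\nu_i}\|x_i-\hat x_{i-1}\|$ for $i>J$. As $\hat x_i$ lies between $x_i$ and $\hat x_{i-1}$,

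$$\sqrt{\nu_i}\|x_i-\hat x_i\|\le\theta_i\le\delta_i+\theta_{i-1}/\sqrt2.$$

It follows that $\sum_{J<i\le j}\theta_i^2\le16\eta$. From (4.4),

$$\|v(\hat z_i)-v(\hat z_{i-1})\|\le\sqrt{\nu_i}\,(2\delta_i+\sqrt2\,\delta_{i-1}).$$

In any stage, $t^2\phi(\hat z)=\phi(z)+(t-1)[z,\bar z]+(t-1)^2\phi(\bar z)$. Using (4.1), $\phi(z)\le0$ and $v(z)-v(\bar z)=t(v(\hat z)-v(\bar z))$, we obtain

$$\phi(\hat z)\le\phi(\bar z)+\|x-\bar x\|\,\|v(\hat z)-v(\bar z)\|.$$

Summing and applying the Cauchy–Schwarz inequality gives

$$\phi(\hat z_j)\le\sum_{J<i\le j}\theta_i(2\delta_i+\sqrt2\,\delta_{i-1})\le16\eta. \tag{4.11}$$

The same bounds, with (4.4), give

$$\|v(\hat z_j)+\mu(y_j-a)\|\le2\sqrt{\nu_j\eta},\quad\|v(\hat z_j)-v(u_j)\|\le4\sqrt{\nu_j\eta},\quad\|\hat x_j-y_j\|\le5\sqrt{\eta/\nu_j}.$$

By (4.1), $[u_j,\hat z_j]\le\eta+16\eta+20\eta$. If $j<J'$, the left side of (4.6b) at stage $j+1$ is therefore at most $41\eta\le2G$. This completes the induction.

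*4) The output.* The estimates in 3) hold at $j=J'$, where $\nu_j=\mu$. By (4.4),

$$\|v(\hat z_j)+\mu(\hat x_j-a)\|\le\sqrt\mu\,(\theta_j+\delta_j)\le5\sqrt{\mu\eta}.$$

Together with (4.11), this gives $\Gamma(\hat z_{J'})\le16\eta+\frac{25}2\eta<G/2$. □

## 5. Linear Convergence of PC-Method

Fix a power of two $\beta\ge\max\{\chi,4\}$, and define $\Lambda$ by (4.2). Given $x^k$ with $e(x^k)\ne0$, put $a=x^k$, find an acceptable pair $z$, and set

$$x^{k+1}=x^k-\beta v(z). \tag{5.1}$$

The pair is found in one of two ways.

(i) If $X=\mathbb R^n_+$ and $\beta\ge\Lambda$, start from $(a-e(a),F(a)-e(a))$ and repeat sweeps until the pair is acceptable.

(ii) Otherwise, run $1+2\log\beta$ rounds from $a$ on $T(x)=F(x)+\mu(x-a)+N_X(x)$. From the resulting $g\in T(x)$, form $z=(x,F(x)+\mu(x-a)-g)$.

**Theorem 5.1.** *Under $(H_1)$–$(H_3)$, for any $x^0$, the method (5.1) satisfies (1.2) with $\rho=1/48$, and*

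$$\|e(x^{k+1})\|\le\frac7\beta\operatorname{dist}(x^k,X^*),\qquad\operatorname{dist}(x^{k+1},X^*)\le\frac{7\tau}\beta\operatorname{dist}(x^k,X^*). \tag{5.2}$$

*Rule (ii) may be used on every polyhedron, including $\mathbb R^n_+$, and with it one iteration takes*
$$O\big(\sqrt{\chi\beta}\,\log(2\chi)\log\beta\big)\ \text{steps}. \tag{5.3}$$
*For (LCP), with the rule chosen as above, one iteration takes*
$$O\big(\chi^{3/2}(\log\beta)^{5/2}\log^2(\chi\log\beta)\big)\ \text{steps}. \tag{5.4}$$
*Both bounds are uniform in $q$ and $x^0$.*

*Proof.* Under rule (ii), $\gamma(x,w)=0$, and Theorem 3.4 gives $\|g\|\le\delta/(2\beta^2)$. Hence $\Gamma(z)=\beta\|g\|^2/2$ satisfies (2.4). The cost is (5.3).

Under rule (i), the initial pair has $\gamma=0$ and $v=(I-M)e(a)$. Since $\|e(a)\|\le4\delta$,
$$2\beta\Gamma\le9\beta^2\|e(a)\|^2\le144\beta^2\delta^2.$$
By Theorem 4.3 and (2.4), $O(\log\beta)$ sweeps suffice. As $\Lambda=O(\chi^2\log\beta)$, their cost is (5.4). If $\beta<\Lambda$, then (5.3) is already bounded by (5.4).

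Theorem 2.3 now gives (1.2) and the first inequality of (5.2). By (1.2), every iterate lies within $R_0$ of $X^*$, so (1.3) gives the second. □

By (1.2), the iterates converge to some $x^\infty\in X^*$, and $\|x^k-x^\infty\|\le2\operatorname{dist}(x^k,X^*)$. The distance bounds below therefore also control the iterates.

**Corollary 5.2.** *Under $(H_1)$–$(H_3)$, the bounds in (a) and (b) of Section 1 hold when $\bar\tau\ge\max\{\tau,\chi,2\}$ is given. The bounds in (c) hold without $\bar\tau$.*

*Proof.* In each case round $\beta$ up to a power of two.

For (a), take $\beta=14\bar\tau$ and rule (ii). Each iteration halves the distance.

For (b), take $\beta=7\bar\tau^2$. Each iteration divides the distance by at least $\bar\tau$, so at most $\log(\bar\tau/\epsilon)/\log\bar\tau$ iterations are needed. Multiply this by (5.4).

For (c), perform one iteration with $\beta=\max\{\chi,7/\epsilon\}$. □

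**Corollary 5.3.** *Consider a solvable monotone (AVI) with*
$$\mathcal K=\begin{pmatrix}M&-A^T\\A&0\end{pmatrix}\ne0.$$
*Its KKT system is equivalent to a solvable monotone (LCP) for which, after scaling, one may take*
$$\chi=2\|\mathcal K\|\max_S\|\mathcal K_{SS}^+\|.$$
*This number is independent of $q$ and $b$. Given it, (b) and (c) apply, with $e$, $\tau$ and $R_0$ referring to that (LCP). A step then uses products with $M$, $A$ and $A^T$, and no projection onto $X$.*

*Proof.* Put $U(x^+,x^-,\lambda)=(x^+-x^-,\lambda)$. The KKT system is the (LCP) with matrix $U^T\mathcal KU$ and vector $U^T(q,-b)$. The matrix is positive semidefinite and has norm at most $2\|\mathcal K\|$.

Each of its principal submatrices is $U_1^T\mathcal K_{SS}U_1$, where $U_1$ has full row rank and singular values at least 1. So its pseudoinverse has norm at most $\|\mathcal K_{SS}^+\|$. Divide the data by $2\|\mathcal K\|$. □

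## 6. Further Discussion

The quantity $\max_\Phi\|M_\Phi^+\|$ does not exceed any local error bound constant that is valid for all $q$.

**Proposition 6.1.** *For every face $\Phi$ with $M_\Phi\ne0$, there are $q$, a solution $x^*$, and points $y\notin X^*$ arbitrarily near $x^*$ with $\operatorname{dist}(y,X^*)\ge\|M_\Phi^+\|\,\|e(y)\|$.*

*Proof.* Take $x^*$ in the relative interior of $\Phi$. Choose $q$ so that $-F(x^*)$ is in the relative interior of $N_X(x^*)$, a cone that spans $L^\perp$.

By monotonicity, every solution $x$ has $F(x^*)^T(x-x^*)=0$, so it lies in $\Phi$. Solutions near $x^*$ then satisfy $M_\Phi(x-x^*)=0$. Since $X^*$ is convex, $X^*\subseteq x^*+\ker M_\Phi$.

Take a unit vector $u\in L$ orthogonal to this kernel with $\|M_\Phi u\|=1/\|M_\Phi^+\|$, and put $y=x^*+tu$. For small $t>0$ we have $tM_\Phi u-F(y)\in N_X(y)$. Hence $\|e(y)\|\le t\|M_\Phi u\|$, while $\operatorname{dist}(y,X^*)=t$. □

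Thus, for the least admissible $\chi$ and the worst $q$, the estimate of [1] is of order at least $\chi^2$ even in the final phase. For (LCP), Corollary 5.2 gives $\chi^{3/2}$, up to logarithms, from every starting point.

The results have three limitations. Since $\chi$ involves all faces, a particular instance may have $\tau\le\chi$, and then our bounds do not improve on restarting. The numerical constants were chosen to simplify the proofs and are too large for practical use. Finally, we have not shown that the exponent $3/2$ is optimal, and we leave open whether it can be lowered to 1.
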